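# Limits of Linear Memory: Multi-Hop Recall through the Lens of Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowledge graph embeddings, associative memories and linear recurrent networks answer a chain of relational queries by multiplying one matrix per relation. We study how large these matrices must be. Suppose that a model must score every $k$-hop query over $n$ entities and $R$ one-to-one relations to constant accuracy. We prove that the optimal dimension is $\widetilde\Theta(\min\{R^{\lceil k/2\rceil},n^{k/(k+1)}\})$. This holds for every $R$ when $k$ is even, and outside one window of $R$ when $k$ is odd. With many relations, a $d$-dimensional memory therefore supports about $d^{1+1/k}$ entities, against $d^2$ for a single hop. The lower bounds allow all parameters to be learned, at unlimited precision, and they pass the $\sqrt n$ barrier at which counting arguments stop. For a sufficiently large polynomial number of relations, the same exponent holds even if the correct answer only has to rank first, with no assumption on margins or norms.

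## 1 Introduction

Representing a relation by a matrix is a long-standing idea in machine learning. It underlies correlation matrix memories (Kohonen, 1972), linear relational embeddings (Paccanaro & Hinton, 2001) and bilinear models of knowledge graphs (Nickel et al., 2011). It also approximates how language models decode many relations (Hernandez et al., 2024). Part of its appeal is that composition becomes multiplication. To find *the successor of the spouse of $x$*, one applies two matrices to the vector of $x$.

Guu et al. (2015) noted that this scheme is exact when the dimension $d$ equals the number of entities $n$. They proposed learning it with $d\ll n$, and found that errors accumulate along a path. To our knowledge, how small $d$ can be has remained open.

For one relation, one hop and Gaussian embeddings, the threshold is $d^2\sim 2n\ln n$ (Barnfield et al., 2026). For $k$ hops over $R$ relations, Ravfogel et al. (2026) give a Transformer that selects the answer from an embedding of dimension $O(R^k\log n+k)$, together with a lower bound by counting. For linear models, counting stops near $d=\sqrt n$, because at that point each matrix has as many entries as its relation has facts. This leaves the range from $\sqrt n$ to $n$ undecided.

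We make two contributions.

1. We show that dimension $\widetilde O(\min\{R^{\lceil k/2\rceil},n^{k/(k+1)}\})$ always suffices (Theorem 1), and we prove matching lower bounds (Theorems 2 and 3). Theorem 3 also bounds the average performance of every linear model.
2. We show that, with enough relations, the exponent $k/(k+1)$ survives arbitrarily small margins and arbitrarily large scores (Theorem 4).

The table gives the worst-case dimension for fixed $k$, up to powers of $\log(nR)$.

| Number of relations | Optimal dimension | The lower bound assumes |
|---|---|---|
| $R^{\lceil k/2\rceil}\le\sqrt n$ | $R^{\lceil k/2\rceil}$ | correct ranking |
| $R\le n^{2/(k+1)}$, $k$ even | $R^{k/2}$ | accurate scores |
| $R\ge n^{2/(k+1)}$ | $n^{k/(k+1)}$ | accurate scores |
| $R\ge n^{2k+10}$ | $n^{k/(k+1)}$ | correct ranking |

Our question parallels that of Zubić et al. (2025), who studied functions written in the prompt of a state space model. A stretch of a linear recurrence acts as an affine map, so whoever holds that stretch can send the map without knowing the incoming state. For facts stored in the weights, each relation matrix can be viewed as a similar message. Counting the messages gives Theorem 2.

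To pass $\sqrt n$, we use the independence of the messages instead of their length. Since each matrix is chosen without knowledge of the rest of the path, the correlation between the state and the current entity is summarized by a single $n\times d$ matrix. The signal is thus confined to one fixed $d$-dimensional subspace per hop, and every hop moves most of it out of the next subspace.

## 2 Equivalence of Linear Memories with Other Models

We let the matrix of a relation depend on its position in the path, and we use separate input and output embeddings. Both choices strengthen the lower bounds. One extra constant coordinate absorbs biases, so these bounds also cover a one-layer selective state space model with an affine readout that reads an entity followed by relation names.

The upper bound transfers to the bilinear model of Guu et al. (2015), which has one vector per entity and one matrix per relation. Take $k+1$ copies of the state space. Place the input embedding in copy $0$ and the output embedding in copy $k$. Let each relation send copy $t-1$ to copy $t$ by its matrix for hop $t$, and annihilate copy $k$. This multiplies the dimension by $k+1$.

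## 3 Background

A *graph* is a list of bijections $\pi_1,\dots,\pi_R$ of $[n]=\{1,\dots,n\}$, with $n\ge2$. It is *random* if the bijections are independent and uniform. For a path $w=(r_1,\dots,r_k)\in[R]^k$, let $\pi_w=\pi_{r_k}\circ\dots\circ\pi_{r_1}$. The corresponding permutation matrices are $P_r$ and $P_w$, so $P_w(y,x)=1$ exactly when $y=\pi_w(x)$.

We set $J=\mathbf 1\mathbf 1^\top/n$ and $K=I-J$. For matrices, $\langle\cdot,\cdot\rangle$ is the Frobenius inner product, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms. Averages over relations, paths and entities are uniform. In asymptotic statements $k$ is fixed, $n\to\infty$, and constants may depend on $k$.

**Definition 1 (Linear memory).** A *$k$-hop memory of dimension $d$* consists of matrices $E,U\in\mathbb R^{n\times d}$, with rows $e_x$ and $u_y$, and matrices $A_{t,r}\in\mathbb R^{d\times d}$ for $t\in[k]$ and $r\in[R]$. Its scores are
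$$T_w=UA_wE^\top,\qquad A_w=A_{k,r_k}\cdots A_{1,r_1}.$$
The memory *ranks* the graph if $T_w(\pi_w(x),x)>T_w(y,x)$ for all $w$, $x$ and $y\ne\pi_w(x)$. It *fits* the graph if $\|T_w-P_w\|_\infty\le1/3$ for all $w$.

**Remark.** Fitting implies ranking. All parameters are arbitrary reals and may depend on the whole graph. The standard results that we use are stated as (F1)–(F5) in Appendix A.

## 4 Sublinear Dimension Is Enough

We use two constructions. The first is Kohonen's outer-product rule with fresh random codes at every hop. The second stores the first half of each path at its source and the second half at its target, in the spirit of hub labels (Cohen et al., 2003).

**Theorem 1.** *Let $q=\lceil\ln(n^2R^k)\rceil$. Every graph is fitted by a $k$-hop memory of dimension at most*
$$401\,q^2\min\{R^{\lceil k/2\rceil},\,n^{k/(k+1)}\}.$$

*Proof.* Fix a set $\Gamma\subseteq\{0,\dots,k\}$ of size $m\ge1$, and let $c=\lceil400q^2n^{1-1/m}\rceil$. We may assume $c\le n$, since otherwise the exact memory of dimension $n$ is smaller than the one we build.

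For $t\in\Gamma$, draw $F_t\in\{\pm c^{-1/2}\}^{c\times n}$ with independent uniform signs, and put $G_t=F_t^\top F_t=I+N_t$. For $t\notin\Gamma$, put $G_t=I$. Consider the scores
$$T_w=G_kP_{r_k}G_{k-1}\cdots G_1P_{r_1}G_0.$$

The matrix $N_t$ has zero diagonal. The other entries of any one row are uncorrelated, with mean zero and variance $1/c$. Hence every coordinate of $N_tv$ has second moment at most $\|v\|_2^2/c$, and $\mathbb E\|N_tv\|_2^2\le(n/c)\|v\|_2^2$.

Expand an entry of $T_w-P_w$ according to the nonempty subset of $\Gamma$ at which $N_t$ is chosen. A term with $j$ such factors has second moment at most $n^{j-1}/c^j$ and degree $2j$ in the signs. By (F1), the $L_q$ norm of the entry is at most
$$n^{-1/2}\big(1+q\sqrt{n/c}\big)^m\le n^{-1/2}\big(2q\sqrt{n/c}\big)^m\le\tfrac1{10}.$$
Its absolute value therefore exceeds $1/3$ with probability at most $(3/10)^q<1/(n^2R^k)$. By a union bound, some draw fits the graph. It remains to realize these scores by a memory.

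For $\Gamma=\{0,\dots,k\}$, take $E=F_0^\top$, $U=F_k^\top$ and $A_{t,r}=F_tP_rF_{t-1}^\top$. The dimension is $c\le401q^2n^{k/(k+1)}$.

For $\Gamma=\{j\}$ with $j=\lfloor k/2\rfloor$, split $w=w'w''$ after $j$ hops. Then $T_w(y,x)$ is the inner product of columns $\pi_{w'}(x)$ and $\pi_{w''}^{-1}(y)$ of $F_j$. Let $e_x$ list the former column for every $w'$, and let $u_y$ list the latter for every $w''$. Each of the first $j$ hops keeps the blocks that agree with the relation just read. Each later hop moves the block in slot $v$ to slot $vr$, where $r$ is the relation just read. These maps are linear, and the dimension is $cR^{\lceil k/2\rceil}$. ∎

In particular, two hops cost only $\widetilde O(R)$ dimensions. The exponent of $R$ is about half that of Ravfogel et al. (2026) because the output embeddings also store facts.

## 5 Few Relations Already Require Wide Memories

We first show that exponential growth in the number of hops is necessary until the dimension reaches $\sqrt n$.

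**Theorem 2.** *For fixed $k$, all large $n$ and every $R$, there is a graph such that every $k$-hop memory that ranks it has dimension $\Omega(\min\{R^{\lceil k/2\rceil},\sqrt n\})$.*

The proof is a parameter count that resembles the protocol of Zubić et al. (2025). A referee receives the relation matrices, the embeddings of a few source entities and the embeddings of a few target entities. These messages let the referee score every path from a source to a target. We arrange that those paths reveal many facts, as in lower bounds for distance labels (Gavoille et al., 2004).

*Proof of Theorem 2.* A $k$-hop memory that ranks a graph yields a $(k-1)$-hop memory that ranks it, with input embeddings $A_{1,1}e_{\pi_1^{-1}(x)}$. So we may assume that $k=2j+1$ is odd. Put
$$s=\min\{R,\lceil n^{1/(k+1)}\rceil\},\qquad M=\Big\lfloor \frac n{(k+1)s^j}\Big\rfloor=\Omega(\sqrt n).$$

Form layers $0,\dots,k$, each a copy of $[M]\times\mathbb Z_s^j$. Relation $r\in\mathbb Z_s$ sends layer $t-1$ to layer $t$ as follows.

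- For $t\le j$, it adds $r$ to coordinate $t$ of $\mathbb Z_s^j$.
- For $t=j+1$, it applies a permutation $\tau_r$ of $[M]\times\mathbb Z_s^j$.
- For $t>j+1$, it adds $r$ to coordinate $t-j-1$.

It maps layer $k$ identically onto layer $0$ and fixes all unused entities. The other $R-s$ relations are the identity. With $N=Ms^{j+1}$, the choices of $(\tau_r)$ give $((Ms^j)!)^s\ge(Ms^j/e)^N$ graphs. Suppose that each is ranked in dimension $d$.

The sources are the entities $(i,0)$ of layer $0$, and the targets are the entities $(i',0)$ of layer $k$. The referee computes the table $g(i,w)$ giving the index of the best-scoring target, with ties broken by index. If $\tau_r(i,v)=(i',-v')$, the path $(v,r,v')$ leads from source $i$ to target $i'$. Therefore
$$\tau_r(i,v)\in\big\{\big(g(i,(v,r,v')),\,-v'\big):v'\in\mathbb Z_s^j\big\}.$$
One table is thus consistent with at most $(s^j)^N$ graphs, so at least $(M/e)^N=n^{\Omega(N)}$ tables occur.

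The messages contain $p=2Md+ksd^2$ reals. The table is determined by the signs of at most $M^3s^k$ score differences, each a polynomial of degree $k+2$ in these reals. By (F2) there are $n^{O(p)}$ tables, so $p=\Omega(N)$. Hence either $d=\Omega(s^{j+1})$ or $d^2=\Omega(Ms^j)=\Omega(n)$. Finally, $s^{j+1}\ge\min\{R^{j+1},\sqrt n\}$. ∎

Beyond dimension about $\sqrt n$, the messages are long enough to describe the whole graph. A stronger bound must use the fact that they are combined by multiplication.

## 6 Every Hop Costs Capacity

We measure a memory by the average lead of the correct answer and by the spread of its scores:
$$\gamma=\mathbb E_{w,x}\big[T_w(\pi_w(x),x)-\mathbb E_yT_w(y,x)\big],\qquad \sigma^2=\mathbb E_{w,x}\operatorname{Var}_yT_w(y,x).$$

Let $\Phi(Z)=\mathbb E_rP_rZP_r^\top$, and let $\lambda$ be the operator norm of $\Phi$ on the matrices orthogonal to $I$ and $J$, equipped with the Frobenius norm. It measures how well the relations mix pairs of entities. For a random graph, this restriction is an average of $R$ independent orthogonal operators with mean zero. By (F3), with probability $1-o(1)$,
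$$\lambda\le6\sqrt{(\ln n)/R}.\tag{1}$$

**Theorem 3.** *For every graph, every $k$ and every $k$-hop memory of dimension $d$,*
$$\gamma^2\le\sigma^2\,d\Big(\lambda+\frac d{n-1}\Big)^k.\tag{2}$$
*In particular, with probability $1-o(1)$, every memory that fits a random graph has*
$$d\ge\min\Big\{\Big(\frac R{144\ln n}\Big)^{k/2},\ \Big(\frac{n-1}2\Big)^{k/(k+1)}\Big\}.$$

The proof rests on the following lemma, in which the matrix $X_t$ summarizes all prefixes of length $t$. The projections in it do not depend on the path.

**Lemma 1.** *Fix a memory and arbitrary $n\times n$ matrices $M_{t,r}$. Define*
$$X_0=E,\qquad X_t=\mathbb E_r\,M_{t,r}X_{t-1}A_{t,r}^\top.$$
*Let $\Pi_0,\dots,\Pi_k$ be orthogonal projections with $\Pi_tX_t=X_t$ for $t<k$ and $\Pi_kU=U$. Then*
$$\mathbb E_w\langle M_{k,r_k}\cdots M_{1,r_1},T_w\rangle=\mathbb E_w\langle\Pi_kM_{k,r_k}\Pi_{k-1}\cdots\Pi_1M_{1,r_1}\Pi_0,T_w\rangle.$$

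*Proof.* For any matrix $M$ we have $\langle M,T_w\rangle=\langle U,MEA_w^\top\rangle$. Averaging over $r_1,\dots,r_k$ in this order turns the left side into $\langle U,X_k\rangle$. On the right side, each $\Pi_t$ with $t<k$ acts on $X_t$ and leaves it unchanged. The result is $\langle U,\Pi_kX_k\rangle=\langle U,X_k\rangle$. ∎

*Proof of Theorem 3.* Since $KP_wK=P_w-J$, we have
$$n\gamma=\mathbb E_w\langle P_w,KT_wK\rangle,\qquad \mathbb E_w\|KT_wK\|_F^2\le\mathbb E_w\|KT_w\|_F^2=n^2\sigma^2.$$
Apply Lemma 1 to the memory with embeddings $KE$ and $KU$, taking $M_{t,r}=P_r$. Let $\Pi_t$ project onto the column space of $X_t$ for $t<k$, and let $\Pi_k$ project onto that of $KU$. Each range has dimension at most $d$ and is orthogonal to $\mathbf 1$. By Cauchy–Schwarz,
$$\gamma^2\le\sigma^2\,\mathbb E_w\|\Pi_kP_{r_k}\cdots\Pi_1P_{r_1}\Pi_0\|_F^2=\sigma^2\operatorname{tr}\rho_k,$$
where $\rho_0=\Pi_0$ and $\rho_t=\Pi_t\Phi(\rho_{t-1})\Pi_t$.

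Each $\rho_t$ is positive semidefinite with rank at most $d$, so $\operatorname{tr}\rho_t\le\sqrt d\,\|\rho_t\|_F$. Write $\rho_{t-1}=aK+Z$ with $a=\operatorname{tr}\rho_{t-1}/(n-1)$. Then $Z$ is orthogonal to $I$ and $J$, and $\|Z\|_F\le\|\rho_{t-1}\|_F$. As $\Phi(K)=K$,
$$\|\rho_t\|_F\le a\|\Pi_t\|_F+\lambda\|Z\|_F\le\Big(\frac d{n-1}+\lambda\Big)\|\rho_{t-1}\|_F.$$
Together with $\|\rho_0\|_F\le\sqrt d$, this proves (2).

If the memory fits and $n\ge12$, then $\gamma\ge\frac13-\frac1n\ge\frac14$. Also $\sigma^2\le\frac19+\frac{15}{9n}\le\frac14$, so
$$d\Big(\lambda+\frac d{n-1}\Big)^k\ge\frac{\gamma^2}{\sigma^2}\ge\frac{(1-3/n)^2}{1+15/n}=1-o(1).\tag{3}$$
The same application of (F3) that gives (1) also gives $\lambda\le\frac56\lambda_0$ with probability $1-o(1)$, where $\lambda_0=6\sqrt{(\ln n)/R}$. Suppose that $d$ is below both terms of the stated minimum. Then $\lambda_0<\frac12d^{-1/k}$ and $d/(n-1)<\frac12d^{-1/k}$. The left side of (3) is then at most $(11/12)^k$, a contradiction. ∎

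Theorem 3 also applies to memories that make mistakes. By Jensen's inequality, the average cross-entropy of the softmax of the scores is at least $\ln n-\gamma$. If $d$ is below the threshold by a polynomial factor and $\sigma$ is polylogarithmic, the memory improves on uniform guessing by only $o(1)$ nats.

The constant in (2) is sharp. In the first construction of Theorem 1, take $c=d$. The terms of the expansion are orthogonal, so $\mathbb E\gamma=1-1/n$ and $\mathbb E\sigma^2\le n^{-1}(1+n/d)^{k+1}$. Hence, whenever $\lambda n\ll d\ll n$, the largest achievable value of $\gamma^2/\sigma^2$ is $(1+o(1))\,d^{k+1}/n^k$. In this regime, training cannot asymptotically improve on the outer-product rule in this ratio.

## 7 Unbounded Scores Do Not Help

Theorem 3 leaves one possibility open. A memory might rank correctly with tiny margins, or with scores whose scale varies enormously between queries. We now exclude this when there are enough relations.

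**Theorem 4.** *Fix $k$ and let $R\ge n^{2k+10}$. With probability $1-o(1)$, every $k$-hop memory that ranks a random graph has dimension*
$$d>n^{k/(k+1)}/(\ln n)^6.$$
*The same holds if each hop has its own independent list of $R$ random bijections.*

Following Forster (2002), we rescale the memory in ways that preserve the comparisons between scores. We then exhibit a linear functional of the scores that vanishes by Lemma 1 but is positive by correctness. The rescaling uses the next lemma, whose rank-one case is due to Cohen et al. (2015).

**Lemma 2.** *Let $S_1,\dots,S_m$ be positive semidefinite $p\times p$ matrices, and let $\beta>0$. There are $c_1,\dots,c_m\in[0,1]$, at most $p/\beta$ of them different from $1$, such that $c_i^2S_i\preceq\beta\sum_jc_j^2S_j$ for all $i$.*

*Proof.* Fix $\varepsilon>0$. Maximize $\sum_ib_i$ over the $b\in[0,1]^m$ that satisfy $b_iS_i\preceq\beta S$ for all $i$, where $S=\varepsilon I+\sum_jb_jS_j$. Raising $b_i$ only relaxes the other constraints. So if $b_i<1$ at the maximum, then $S^{-1/2}b_iS_iS^{-1/2}$ has norm $\beta$, and hence trace at least $\beta$. These traces sum to at most $p$. Let $\varepsilon\to0$ along a convergent subsequence and take $c_i=\sqrt{b_i}$. ∎

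Put $\ell=\ln n$ and $\alpha=n^{-1/(k+1)}\ell^{-5}$. An orthogonal projection is *flat* if its diagonal entries are at most $\alpha$. A *damping* is a diagonal matrix with diagonal entries in $[0,1]$, at most $2n/\ell$ of which differ from $1$. The corresponding entities are *damped*.

Suppose $d\le n^{k/(k+1)}\ell^{-6}$, and let $Y$ have $n$ rows and at most $d+1$ columns. Apply Lemma 2 to the outer products of its rows, with $\beta=\alpha$. This gives
$$\text{a damping }D\text{ such that the projection onto the column space of }DY\text{ is flat.}\tag{4}$$

A *system* consists of flat projections $\Pi_0,\dots,\Pi_k$ and dampings $D_1,\dots,D_k$. Given a path $w$, we now write $P_t$ for the permutation matrix used at hop $t$, and $Q_t=P_t-J$. Define
$$\widehat\Lambda_w=\Pi_kQ_k\,(\Pi_{k-1}D_{k-1}Q_{k-1})\cdots(\Pi_1D_1Q_1)\,\Pi_0,$$
$$a_t=(P_kD_{k-1})\cdots(P_{t+1}D_t)\mathbf 1\qquad(1\le t\le k),$$
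so that $a_k=\mathbf 1$. Let $B_w$ be the set of starting entities whose position after $t$ hops is damped by $D_t$, for some $t\in[k]$.

**Lemma 3.** *Under the hypotheses of Theorem 4, the following holds with probability $1-o(1)$. For every system, all but a fraction $2n^{-k-3}$ of the paths $w$ satisfy:*

1. $\|\widehat\Lambda_w\|_\infty\le2(k+1)/(n\ell)$;
2. $\|\Pi_kKa_t\|_\infty\le2/\ell$ *for all* $t\in[k]$;
3. $\sum_{x\in B_w}|f(x)|\le\frac12\|f\|_1$ *for all $f$ in the range of $\Pi_0$.*

We call such paths *good*. Lemma 3 is a concentration statement that does not involve the memory, and we prove it in Appendix B.

*Proof of Theorem 4.* Assume the conclusion of Lemma 3, and suppose that a memory with $d\le n^{k/(k+1)}\ell^{-6}$ ranks the graph.

**Step 1: rescaling the inputs and the relations.** By (4), replace $E$ with $D_0E$ so that the projection $\Pi_0$ onto its column space is flat. Set $\Sigma_0=E^\top E$.

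For $t=1,\dots,k$ in turn, apply Lemma 2 with $\beta=2d/R$ to the matrices $A_{t,r}\Sigma_{t-1}A_{t,r}^\top$, and replace $A_{t,r}$ with $c_rA_{t,r}$. At least half of the matrices at each hop are unchanged, and now
$$A_{t,r}\Sigma_{t-1}A_{t,r}^\top\preceq2d\,\Sigma_t,\qquad\Sigma_t:=\mathbb E_rA_{t,r}\Sigma_{t-1}A_{t,r}^\top.$$
By induction, for every path $w$,
$$A_w\Sigma_0A_w^\top\preceq(2d)^k\,\mathbb E_{w'}A_{w'}\Sigma_0A_{w'}^\top.\tag{5}$$
Each column of each $T_w$ has been multiplied by a nonnegative number. The correct answer still has a maximal score, and it is the unique maximizer whenever that number is positive.

**Step 2: rescaling the outputs.** Apply (4) to $[U,\mathbf 1]$, obtaining $D_k$ and a flat projection $\Pi_k$. Let $\omega_y$ be the diagonal entries of $D_k$, and let $\bar u$ be the $\omega$-weighted mean of the $u_y$. Put
$$V=D_k(U-\mathbf 1\bar u^\top),\qquad S_w=VA_wE^\top.$$
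Then $\Pi_kV=V$ and $\mathbf 1^\top V=0$, so $S_w=\Pi_kS_w=KS_w=S_w\Pi_0$.

We have $S_w(y,x)=\omega_y(T_w(y,x)-m)$, where $m$ is the $\omega$-weighted mean of column $x$ of $T_w$. Thus $S_w(\pi_w(x),x)\ge0$. If $\omega_{\pi_w(x)}=1$, this entry is the largest in a column that sums to zero, and so
$$S_w(\pi_w(x),x)\ge\frac1{2n}\sum_y|S_w(y,x)|.\tag{6}$$

Let $\mu=\mathbb E_w\|S_w\|_1$. Choose a path made of unchanged matrices, and an entity $x$ such that $x$ is not damped by $D_0$ and $\pi_w(x)$ is not damped by $D_k$. Then $S_w(\pi_w(x),x)>0$, so $\mu>0$.

By (5),
$$\max_w\|S_w\|_F^2\le(2d)^k\,\mathbb E_w\|S_w\|_F^2\le(2d)^k\max_w\|S_w\|_F\cdot\mathbb E_w\|S_w\|_F.$$
Since $\|S\|_F\le\|S\|_1\le n\|S\|_F$ and $2d\le n$, we obtain
$$\max_w\|S_w\|_1\le n^{k+1}\mu.\tag{7}$$

**Step 3: a functional that vanishes.** We use Lemma 1 for the memory with output embedding $V$. At hop $t<k$ take $M_{t,r}=D_tQ_t$, and at hop $k$ take $M_{k,r}=Q_k$.

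The dampings are chosen in order. Given $X_{t-1}$, apply (4) to $\mathbb E_rQ_tX_{t-1}A_{t,r}^\top$. This gives $D_t$ such that the projection $\Pi_t$ onto the column space of $X_t$ is flat. We have now built a system. With
$$\Lambda_w=Q_k(D_{k-1}Q_{k-1})\cdots(D_1Q_1),$$
Lemma 1 states that
$$\mathbb E_w\langle\Lambda_w-\widehat\Lambda_w,S_w\rangle=0.\tag{8}$$

**Step 4: the functional is positive.** Let $H_w=P_k(D_{k-1}P_{k-1})\cdots(D_1P_1)$. Replacing $P_t$ by $Q_t$ for $t=1,\dots,k$ in turn gives
$$\Lambda_w=H_w-\frac1n\sum_{t=1}^ka_tb_t^\top,\qquad b_t^\top=\mathbf 1^\top(D_{t-1}Q_{t-1})\cdots(D_1Q_1).$$
Each $Q_t^\top$ at most doubles the sup norm, so $\|b_t\|_\infty\le2^k$.

Let $w$ be good. The matrix $H_w$ is nonnegative, is supported on the entries $(\pi_w(x),x)$, and equals $1$ there when $x\notin B_w$. Apply (6), and then property 3 to each row of $S_w$:
$$\langle H_w,S_w\rangle\ge\frac1{2n}\sum_{x\notin B_w}\sum_y|S_w(y,x)|\ge\frac{\|S_w\|_1}{4n}.$$
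Since $S_w=K\Pi_kS_w$, property 2 gives
$$|a_t^\top S_wb_t|=|(\Pi_kKa_t)^\top S_wb_t|\le2^{k+1}\|S_w\|_1/\ell.$$
Property 1 gives $|\langle\widehat\Lambda_w,S_w\rangle|\le2(k+1)\|S_w\|_1/(n\ell)$. For large $n$, every good path therefore satisfies
$$\langle\Lambda_w-\widehat\Lambda_w,S_w\rangle\ge\frac{\|S_w\|_1}{5n}.$$

For any other path, this inner product is at least $-2\|S_w\|_1$, because $\Lambda_w$ and $\widehat\Lambda_w$ are products of contractions. By (7) and Lemma 3, those paths contribute at most $2\mu/n^2$ to the average $\mu$. The left side of (8) is thus at least $\mu/(5n)-6\mu/n^2>0$, a contradiction. ∎

Theorem 4 has a consequence for the usual associative memory setting. Suppose that the embeddings are fixed first, and that each of $k$ independent random bijections is stored in its own matrix by an arbitrary rule that sees only that bijection. Apply the rule to independent lists of length $n^{2k+10}$ and take a union bound over paths. Below the threshold, the rule must err on some entity with probability at least $\frac12n^{-k(2k+10)}$. In contrast, the proof of Theorem 1 with $q=O(\log n)$ achieves any fixed inverse-polynomial error in dimension $O(n^{k/(k+1)}\log^2n)$.

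The theorem also quantifies the value of intermediate answers. If the entity is decoded and embedded again after every hop, dimension $\widetilde O(\sqrt n)$ suffices for every $k$, by Theorem 1 with one hop. Without that step, two hops already require $\widetilde\Omega(n^{2/3})$.

## 8 Related Work

**Composition and communication.** Peng et al. (2024) used communication complexity to study function composition in one attention layer. Zubić et al. (2025) used affine block summaries for one state space layer, and Zubić et al. (2026) extended them to several layers. These state space bounds concern functions given in the prompt. They allow general readouts, but they constrain $d^2$ times the precision and so stop near $\sqrt n$. For automata on inputs of unbounded length, Terzić et al. (2025) prove a lower bound of $n-1$ under the assumption that each state has a unique encoding. Here an entity may have a different encoding for every path that reaches it.

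**Associative memory and factual recall.** Nichani et al. (2025) showed that outer-product memories store $d^2/\operatorname{polylog}d$ associations. Barnfield et al. (2026) proved the sharp one-hop threshold, which was also predicted by Giorlandino et al. (2026). Their impossibility proof, like that of Theorem 4, uses a dual certificate. Ravfogel et al. (2026) study the same $k$-hop task as we do, for Transformers. Their nonlinear layers lie outside our model, and our lower bounds do not apply to them.

**Knowledge graph embeddings.** Wang et al. (2018) bound the dimension that bilinear models need for link prediction. Bhattacharjee & Dasgupta (2020) bound the dimension and precision needed to embed a single relation. Both works concern one hop.

**Techniques.** Inserting one projection per cut resembles the tensor-train decomposition (Oseledets, 2011). Deducing expansion of subspaces from a spectral gap of the conjugation action goes back to Lubotzky & Zelmanov (2008). The proof of property 3 in Lemma 3 follows Talagrand (1990).

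## 9 Conclusion

We have determined the dimension of linear multi-hop recall up to logarithmic factors in the ranges listed in Section 1. It grows by a factor of $R$ every two hops until superposition becomes cheaper. From then on it is $n^{k/(k+1)}$, and the outer-product rule attains it.

Two gaps remain. For odd $k\ge3$ and $n^{1/(k+1)}<R<n^{2/(k+1)}$, our bounds for fitting differ by a factor of up to $\widetilde O(\sqrt R)$. For ranking alone, we have matching bounds when $R^{\lceil k/2\rceil}\le\sqrt n$ or $R\ge n^{2k+10}$, but not in between. We also leave open whether a nonlinear readout after the last hop can change the exponent.

## References

- N. Barnfield, J. Kim, E. Nichani, J. D. Lee, Y. M. Lu. Sharp capacity thresholds in linear associative memory: From top-1 retrieval to tail-average learning. arXiv:2605.05189, 2026.
- B. Bercu, B. Delyon, E. Rio. *Concentration Inequalities for Sums and Martingales*. Springer, 2015.
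- R. Bhattacharjee, S. Dasgupta. What relations are reliably embeddable in Euclidean space? ALT, 2020.
- E. Cohen, E. Halperin, H. Kaplan, U. Zwick. Reachability and distance queries via 2-hop labels. *SIAM J. Comput.*, 2003.
- M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. ITCS, 2015.
- J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 2002.
- C. Gavoille, D. Peleg, S. Pérennes, R. Raz. Distance labeling in graphs. *J. Algorithms*, 2004.
- A. Giorlandino, S. Goldt, A. Maillard. Factual recall in linear associative memories: Sharp asymptotics and mechanistic insights. arXiv:2605.10795, 2026.
- P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- K. Guu, J. Miller, P. Liang. Traversing knowledge graphs in vector space. EMNLP, 2015.
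- E. Hernandez et al. Linearity of relation decoding in Transformer language models. ICLR, 2024.
- T. Kohonen. Correlation matrix memories. *IEEE Trans. Computers*, 1972.
- M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- A. Lubotzky, E. Zelmanov. Dimension expanders. *J. Algebra*, 2008.
- E. Nichani, J. D. Lee, A. Bietti. Understanding factual recall in Transformers via associative memories. ICLR, 2025.
- M. Nickel, V. Tresp, H.-P. Kriegel. A three-way model for collective learning on multi-relational data. ICML, 2011.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- I. Oseledets. Tensor-train decomposition. *SIAM J. Sci. Comput.*, 2011.
- A. Paccanaro, G. Hinton. Learning distributed representations of concepts using linear relational embedding. *IEEE TKDE*, 2001.
- B. Peng, S. Narayanan, C. Papadimitriou. On limitations of the Transformer architecture. COLM, 2024.
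- S. Ravfogel, G. Yehudai, J. Bruna, A. Bietti. Geometric factual recall in Transformers. arXiv:2605.12426, 2026.
- M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proc. AMS*, 1990.
- A. Terzić et al. Structured sparse transition matrices to enable state tracking in state-space models. NeurIPS, 2025.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- Y. Wang, R. Gemulla, H. Li. On multi-relational link prediction with bilinear models. AAAI, 2018.
- H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.
- N. Zubić, F. Soldá, A. Sulser, D. Scaramuzza. Limits of deep learning: Sequence modeling through the lens of complexity theory. ICLR, 2025.
- N. Zubić, Q. Li, Y. Wang, D. Scaramuzza. On the expressive power and limitations of multi-layer SSMs. arXiv:2604.14501, 2026.

## Appendix A. Background on the Tools Used

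**(F1) Hypercontractivity** (O'Donnell, 2014, Chapter 9). A polynomial $f$ of degree at most $D$ in independent uniform signs satisfies $\|f\|_{L_q}\le(q-1)^{D/2}\|f\|_{L_2}$ for $q\ge2$.

**(F2) Sign patterns** (Warren, 1968; Goldberg & Jerrum, 1995). A list of $m$ real polynomials of degree at most $D\ge1$ in $p$ variables takes at most $(8eDm)^p$ sign patterns in $\{-,0,+\}^m$.

**(F3) Matrix Hoeffding inequality** (Tropp, 2012). The average of $R$ independent $N\times N$ matrices with mean zero and operator norm at most $1$ has norm above $s$ with probability at most $2Ne^{-Rs^2/8}$. For $N\le n^2$ and $s=5\sqrt{(\ln n)/R}$, this is at most $2n^{-9/8}$.

**(F4) Bernstein's inequality for permutations** (Bercu et al., 2015, Chapter 4). Let $|c_{ij}|\le M$ and $v=n^{-1}\sum_{i,j}c_{ij}^2$. For a uniform permutation $\pi$, the sum $\sum_ic_{i,\pi(i)}$ deviates from its mean by at least $s$ with probability at most $4\exp(-s^2/(C(v+sM)))$, where $C$ is an absolute constant. Consequently, for fixed vectors $a,b$, a uniform permutation matrix $P$ and any constant $\kappa$, with probability at least $1-n^{-\kappa}$,
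$$|a^\top(P-J)b|\le C_\kappa\big(\sqrt{\ell/n}\,\|a\|_2\|b\|_2+\ell\,\|a\|_\infty\|b\|_\infty\big).$$

**(F5) Symmetrization and contraction** (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Let $\xi_x$ be independent Bernoulli variables with mean $p$, let $\varepsilon_x$ be independent uniform signs, and let $\mathcal F\subset\mathbb R^n$ be bounded. For $q\ge1$,
$$\Big\|\sup_{f\in\mathcal F}\Big|\sum_x(\xi_x-p)|f(x)|\Big|\Big\|_{L_q}\le4\Big\|\sup_{f\in\mathcal F}\Big|\sum_x\varepsilon_xf(x)\Big|\Big\|_{L_q}.$$

## Appendix B. Proof of Lemma 3

We first fix a system and let $P_1,\dots,P_k$ be independent uniform permutation matrices. We call an event *overwhelming* if, for every constant $\kappa$, it fails with probability $O(n^{-\kappa})$, uniformly over systems. We prove stronger forms of the three properties, and then pass to all systems at once.

**One hop.** Put $\theta=\ell^2\sqrt\alpha$, so that $\theta^{k+1}\le1/(\ell\sqrt n)$. Let $\Pi$ be flat, let $D$ be a damping, let $v$ be a fixed vector, and let $Q=P-J$ with $P$ uniform. We claim that, with overwhelming probability,
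$$\|\Pi DQv\|_\infty\le\frac\theta{\sqrt n}\|v\|_2+\theta^2\|v\|_\infty,\qquad\|\Pi DQv\|_2\le\theta\|v\|_2.\tag{9}$$

Every row of $\Pi D$ has Euclidean norm at most $\sqrt\alpha$ and entries of absolute value at most $\alpha$. So the first bound follows from (F4) and a union bound.

For the second, let $g$ be an independent standard Gaussian vector and put $a=D\Pi g$. Its coordinates have variance at most $\alpha$. Except with probability $n^{-\kappa}$, we therefore have $\|a\|_\infty=O(\sqrt{\alpha\ell})$ and $\|a\|_2=O(\sqrt{\alpha n\ell})$. By (F4), except with total probability $2n^{-\kappa}$,
$$|g^\top\Pi DQv|=|a^\top Qv|=O(\ell^{3/2}\sqrt\alpha)\|v\|_2\le\tfrac\theta2\|v\|_2.$$
For each fixed $P$, the left side is at least $\frac12\|\Pi DQv\|_2$ with probability above $1/2$ over $g$. Hence the second bound in (9) fails with probability at most $4n^{-\kappa}$.

**Property 1.** Any column $v_0$ of $\Pi_0$ has $\|v_0\|_2\le\theta$ and $\|v_0\|_\infty\le\theta^2$. Let $v_t=\Pi_tD_tQ_tv_{t-1}$ for $t<k$, and let $v_k=\Pi_kQ_kv_{k-1}$. Since $v_{t-1}$ is independent of $P_t$, induction with (9) gives
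$$\|v_t\|_2\le\theta^{t+1},\qquad\|v_t\|_\infty\le\frac{t\,\theta^{t+1}}{\sqrt n}+\theta^{2t+2}.$$
The vector $v_k$ is the corresponding column of $\widehat\Lambda_w$. A union bound over columns gives $\|\widehat\Lambda_w\|_\infty\le(k+1)/(n\ell)$ with overwhelming probability.

**Property 2.** We have $Ka_k=0$. For $t<k$, write $a_t=P_ka'$, where $a'\in[0,1]^n$ is independent of $P_k$. Then $Ka_t=Q_ka'$, and (9) gives $\|\Pi_kKa_t\|_\infty\le\theta+\theta^2\le1/\ell$ with overwhelming probability.

**Property 3.** Condition on $P_2,\dots,P_k$. Then $B_w$ is the preimage under the first permutation of a fixed set of size at most $2kn/\ell$. Enlarging that set, we may take $B_w$ to be a uniform subset of size $m=\lfloor n/4\rfloor$. Such a subset is a Bernoulli sample of rate $p=m/n$ conditioned on having size $m$, an event of probability at least $1/(n+1)$. It therefore suffices to treat the Bernoulli sample.

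Let $\mathcal F$ be the set of $f$ in the range of $\Pi_0$ with $\|f\|_1\le1$. For $f\in\mathcal F$,
$$|\langle\varepsilon,f\rangle|=|\langle\Pi_0\varepsilon,f\rangle|\le\|\Pi_0\varepsilon\|_\infty.$$
By (F1), each coordinate of $\Pi_0\varepsilon$ has $L_q$ norm at most $\sqrt{q\alpha}$. With $q=\lceil\ell\rceil$, the left side of (F5) is thus at most $4n^{1/q}\sqrt{q\alpha}\le4e\sqrt{q\alpha}$. The supremum inside it exceeds $1/12$ with probability at most $(48e\sqrt{q\alpha})^q=n^{-\omega(1)}$. Since $p\le1/4$, property 3 holds with $1/3$ in place of $1/2$, with overwhelming probability.

**All systems.** Return to the random graph, keeping the system fixed. Let $Y$ be the fraction of paths that violate one of the three stronger bounds. Paths without a repeated relation use independent uniform permutations, and the others form a fraction at most $k^2/R$. So $\mathbb EY\le n^{-k-3}$ for large $n$.

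Changing one bijection changes $Y$ by at most $k/R$. McDiarmid's inequality gives
$$\Pr[Y>2n^{-k-3}]\le\exp(-2Rn^{-2k-6}/k^2)\le\exp(-2n^4/k^2).$$
With a separate list for each hop, there are $kR$ bijections, each of influence at most $1/R$, and the same bound holds.

A system is specified by $O(n^2)$ numbers in $[-1,1]$. Group together the systems that have the same damped sets and lie in the same cell of a grid of mesh $2^{-n}$. Choose one representative from each group. There are $\exp(O(n^3))$ representatives, so with probability $1-o(1)$ all of them have $Y\le2n^{-k-3}$.

Finally, compare a system with its representative, on a path where the representative satisfies the stronger bounds. The quantities in properties 1 and 2 differ by at most $n^{O(1)}2^{-n}$, which the factor $2$ absorbs. The set $B_w$ is the same for both systems. If $f$ lies in the range of $\Pi_0$ and $\Pi_0'$ is the representative's projection, then $\|f-\Pi_0'f\|_1\le n2^{-n}\|f\|_1$. The bound $1/3$ for $\Pi_0'f$ therefore implies the bound $1/2$ for $f$. ∎
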